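\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\ITT}{\mathrm{ITT}}

\begin{document}

\title{\bf When Does Compliance Information Increase Power?\\ A Trichotomy for Instrumental Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
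\maketitle

\begin{abstract}
Experiments with noncompliance are usually tested for a treatment effect by an intention-to-treat (ITT) analysis, which discards the treatment received. It has long been argued that this wastes power. We determine when it does, comparing tests at each fixed alternative. We assume independent and identically distributed subjects, finitely many arms and treatments, and the exclusion restriction. The outcome is arbitrary, and so is the list of permitted compliance types. Every such model falls into one of three explicitly described cases. In the first, ITT tests lose no power at any alternative or sample size. In the second, they can need the square of the optimal sample size, in order of magnitude, but no more. In the third, some detectable effects are invisible to them. For monotone compliance with ordered doses, the cases correspond to two, three, and four or more doses. Among models that distinguish all arms and allow always-takers of each treatment, monotonicity of a binary treatment is the only restriction in the first case. A binary treatment can still help against a composite alternative. For an effect in an unknown one of many equally likely outcome categories, we find the sharp asymptotic minimax saving in sample size, which is positive only for weak instruments.
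\end{abstract}

\section{Introduction}
\label{sec:intro}

When subjects in an experiment can choose their treatment, the random assignment serves as an instrumental variable (IV) for the treatment received \citep{angrist1996}. The analysis usually rests on two assumptions. The exclusion restriction says that assignment influences the outcome only through treatment. A compliance assumption, most often the monotonicity of \citet{imbens1994}, rules out certain ways of responding to assignment.

Under Fisher's hypothesis of no effect, the outcome is independent of the assignment. The hypothesis can therefore be tested by comparing the arms as randomized. We call any test that uses only assignments and outcomes an \emph{intention-to-treat (ITT) test}. Such a test uses neither the observed treatments nor the compliance assumption, and \citet{rubin1998} argued that it can be improved by using them. \citet{lee2016} pursued this aim without a parametric model. Their binomial likelihood ratio test gains power in simulations, notably with weak instruments. Yet they prove that it is asymptotically equivalent to the Anderson--Darling test, which is an ITT test. This leaves the underlying question open: does observed compliance supply power that no ITT test can attain?

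In this paper we answer the question, at each fixed alternative, for all models with finitely many arms and treatments that are defined by the exclusion restriction and a list of permitted compliance types. Let $N(Q)$ be the least sample size at which some valid test has a prescribed power against the alternative $Q$. Let $N_\ITT(Q)$ be the same quantity for ITT tests. Theorem~\ref{th:tri} shows that exactly one of the following holds.
\begin{itemize}
\item[(I)] $N_\ITT(Q)=N(Q)$ for every $Q$. In fact the best powers agree at every sample size and level.
\item[(II)] $N_\ITT(Q)\le CN(Q)^2$ for every $Q$, and the exponent $2$ is attained.
\item[(III)] $N(Q)<\infty=N_\ITT(Q)$ for some $Q$.
\end{itemize}
Thus there is no such model in which compliance information helps but saves only a bounded factor. The case is determined by two conditions on the list of types.

The standard model, with a binary treatment and no defiers, is in case I. Here the compliance assumption restricts the distribution of the data, and yet the most powerful exact test at any alternative is a randomization test that ignores the treatment. If the outcome is also binary and two arms are completely randomized, Fisher's exact test is uniformly most powerful among exact tests against one-sided alternatives. This behavior is exceptional. If each treatment may have always-takers and no two arms are equivalent, the only restrictions in case I are monotonicity assumptions for a binary treatment (Theorem~\ref{th:structure}). Monotonicity with three ordered doses is in case II, and with four or more it is in case III.

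In case I the observed treatments can still indicate which ITT test to use. We measure this benefit for an effect in an unknown one of $k$ equally likely outcome categories, with treatment rates bounded away from $0$ and $1$ (Theorem~\ref{th:weak}). As $k\to\infty$, there is a first-order minimax saving only when the concentration parameter of the instrument is polynomially smaller than $k$. With a conventionally weak instrument and half of each category treated, compliance information halves the required sample size.

Section~\ref{sec:framework} sets up the model and reviews earlier work. Section~\ref{sec:value} states the trichotomy and its consequences, Section~\ref{sec:composite} treats composite alternatives, and Section~\ref{sec:examples} classifies common designs. The proofs are in the Supplementary Materials that follow the discussion.

\section{Framework and Review}
\label{sec:framework}

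\subsection{Assumptions and Compliance Types}

Let $\cZ$ be a finite set of arms and $\cD$ a finite set of treatments, each with at least two elements. Outcomes take values in a standard Borel space containing at least two points, labelled $0$ and $1$. A \emph{compliance type} is a map $r:\cZ\to\cD$, where $r(z)$ is the treatment taken in arm $z$. A \emph{compliance model} is a nonempty set $\cR$ of types. With two arms we write a type as $(r(0),r(1))$. The \emph{standard model} is $\cR=\{(0,0),(0,1),(1,1)\}$, consisting of never-takers, compliers and always-takers.

\begin{assumption}\label{assump}
Subject $i\in\{1,\dots,n\}$ has a type $R_i$ and potential outcomes $Y_i(d)$, $d\in\cD$.
\begin{itemize}
\item[(a)] Sampling: the vectors $(R_i,(Y_i(d))_{d\in\cD})$ are independent and identically distributed.
\item[(b)] Randomization: the assignments $Z_i$ are independent of each other and of these vectors, with known probabilities $\pr(Z_i=z)=\pi_z>0$.
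\item[(c)] Exclusion restriction: we observe $Z_i$, $D_i=R_i(Z_i)$ and $Y_i=Y_i(D_i)$.
\item[(d)] Compliance: $R_i\in\cR$.
\end{itemize}
\end{assumption}

We call the common distribution in (a) a \emph{population}. The dependence between types and potential outcomes is unrestricted. Some results hold for \emph{any design}, meaning that (b) is replaced by any known distribution of $(Z_1,\dots,Z_n)$, independent of the subjects.

For a population $Q$, let $a_{r,d}(y)$ be the density of $\pr(R=r,Y(d)\in\mathrm dy)$ with respect to a common dominating measure $\nu$. Put
\begin{equation}\label{eq:densities}
q_{zd}(y)=\sum_{r:\,r(z)=d}a_{r,d}(y),\qquad h_z=\sum_d q_{zd},\qquad h=\sum_z\pi_zh_z .
\end{equation}
Then $q_{zd}$ is the density of $(D,Y)$ in arm $z$, and $h_z$ is the density of $Y$ in that arm. Where $h_z(y)>0$, let
\[
K_{zd}(y)=q_{zd}(y)/h_z(y)=\pr(D=d\mid Z=z,Y=y).
\]

\subsection{Tests of No Effect: Review of Earlier Work}

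A population is \emph{null} if $Y(d)$ does not depend on $d$. In the standard model, null populations generate the same observed distributions as those in which treated and untreated compliers have equal outcome distributions. The latter is the hypothesis tested by \citet{abadie2002} and \citet{lee2016}.

Tests may be randomized. A test has \emph{level} $\alpha$ if it rejects with probability at most $\alpha$ under every null population. It is \emph{exact} at level $\alpha$ if this bound holds over the assignment alone, for every fixed list of $n$ unaffected subjects with types in $\cR$. An exact test has level $\alpha$. Fix $0<\alpha<\gamma<1$. Let $N(Q)$ be the least $n$ for which a level $\alpha$ test has power at least $\gamma$ at $Q$, and let $N(Q)=\infty$ if there is none. Define $N_\ITT(Q)$ in the same way with ITT tests.

The Kolmogorov--Smirnov test of \citet{abadie2002} and the randomization tests of no effect in \citet{imbens2005} are ITT tests. \citet{rubin1998} imputes the missing types and computes a posterior predictive $p$-value, an approach developed by \citet{leej2017} and \citet{forastiere2018}. \citet{jo2002} compares ITT and complier analyses by simulation. \citet{loh2013}, building on \citet{nolen2011}, construct a finite-population test that uses the observed treatment. These papers study particular procedures, whereas we compare the two classes of tests as a whole.

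The closest optimality result known to us is due to \citet{moreira2009}. In the just-identified Gaussian linear IV model with known covariance, the Anderson--Rubin test is uniformly most powerful among unbiased tests. That model places no restriction on compliance types. Such restrictions have been studied for their testable implications \citep{kitagawa2015,sun2020} and for their power to identify average effects \citep{bai2024}. We study their consequences for the power of tests of no effect.

\section{The Value of Compliance Information}
\label{sec:value}

\subsection{Compliance Information at a Given Alternative}

Under the null hypothesis the outcome is a pretreatment variable. This has two observable consequences. First, $Y$ is independent of $Z$. Second, among subjects with $Y=y$, the treatment probabilities $K(y)$ come from a single distribution on $\cR$. We measure the failure of each. For a distribution $\omega$ on $\cR$, write $\omega(z,d)=\omega\{r:r(z)=d\}$.

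\begin{definition}
The ITT information and the compliance information of a population $Q$ are
\begin{align}
I(Q)&=\int\sum_z\pi_zh_z\log\frac{h_z}{h}\,\mathrm d\nu,\nonumber\\
\Gamma(Q)&=\int\min_\omega\sum_{z,d}\pi_zq_{zd}(y)\log\frac{K_{zd}(y)}{\omega(z,d)}\,\mathrm d\nu(y),\label{eq:Gamma}
\end{align}
where terms with zero weight are omitted.
\end{definition}

Both quantities are nonnegative, and $I(Q)$ is the mutual information between $Y$ and $Z$.

\begin{theorem}\label{th:instance}
Let $Q$ be a population in any compliance model.
\begin{itemize}
\item[(a)] Suppose that $\Gamma(Q)=0$. For every $n$ and every level $\alpha$ test, there is a level $\alpha$ ITT test with the same power at $Q$. If the first test is exact, so is the second. This holds for any design.
\item[(b)] Let $c>0$. As $n\to\infty$, the greatest power at $Q$ of a level $e^{-nc}$ test tends to $1$ if $c<I(Q)+\Gamma(Q)$, and to $0$ if $c>I(Q)+\Gamma(Q)$. For ITT tests the threshold is $I(Q)$. The thresholds are the same for exact tests.
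\end{itemize}
Hence ITT tests attain the greatest power at $Q$ for all $n$ and $\alpha$ if and only if $\Gamma(Q)=0$.
\end{theorem}
\begin{proof}
See Section~\ref{app:instance} of the Supplementary Materials.
\end{proof}

For the standard model, let $a,b,c_1,c_0$ be the outcome subdensities at $y$ of always-takers, never-takers, treated compliers and untreated compliers. Whenever the denominators are positive,
\begin{equation}\label{eq:binary}
K_{11}(y)=\frac{a+c_1}{a+b+c_1}\ \ge\ \frac{a}{a+b+c_0}=K_{01}(y).
\end{equation}
So assignment appears to encourage treatment within every outcome stratum, however large the treatment effect is. A null population can reproduce this pattern, and therefore $\Gamma(Q)=0$. We next find all models with this property.

\subsection{A Trichotomy for Compliance Models}

For types $r,r'$ and a treatment $d$, define the \emph{overwritten} type
\[
(r\triangleleft_d r')(z)=\begin{cases}d&\text{if }r'(z)=d,\\ r(z)&\text{otherwise.}\end{cases}
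\]
Let $A_r$ be the $\cZ\times\cD$ matrix with entries $\one\{r(z)=d\}$. Let $A_{r,d}$ be obtained from $A_r$ by setting all columns except column $d$ to zero. Denote by $\cC_0$ the cone of nonnegative combinations of the $A_r$, $r\in\cR$. Denote by $\cC_1$ the cone generated in the same way by the $A_{r,d}$, $r\in\cR$, $d\in\cD$. By \eqref{eq:densities}, the matrix $q(y)$ lies in $\cC_1$, and under the null it lies in $\cC_0$.

\begin{definition}
The model $\cR$ is \emph{closed} if $r\triangleleft_d r'\in\cR$ for all $r,r'\in\cR$ and $d\in\cD$. It is \emph{saturated} if every matrix in $\cC_1$ with equal row sums belongs to $\cC_0$.
\end{definition}

\begin{theorem}\label{th:tri}
Every closed model is saturated. Under Assumption~\ref{assump}, the following hold, with constants depending only on $\cR,\pi,\alpha,\gamma$.
\begin{itemize}
\item[(I)] If $\cR$ is closed, then $\Gamma(Q)=0$ and $N_\ITT(Q)=N(Q)$ for every population $Q$.
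\item[(II)] If $\cR$ is saturated but not closed, then $N_\ITT(Q)\le CN(Q)^2$ for every $Q$. Moreover, there are populations $Q_\eta$, $0<\eta<1$, with a binary outcome such that
\[
N(Q_\eta)\asymp\eta^{-1},\qquad N_\ITT(Q_\eta)\asymp\eta^{-2}.
\]
\item[(III)] If $\cR$ is not saturated, there is a population $Q$ with a binary outcome such that $N(Q)<\infty$, while no level $\alpha$ ITT test has power above $\alpha$ at $Q$ for any $n$.
\end{itemize}
The same statements hold if $N$ and $N_\ITT$ are defined with exact tests.
\end{theorem}
\begin{proof}
See Section~\ref{app:tri} of the Supplementary Materials.
\end{proof}

\begin{remark}
For a finite outcome space, the gains in cases II and III do not require knowledge of $Q$. Suppose that $(Z,D,Y)$ has $J$ possible values and empirical distribution $\hat P$. Let $\mathsf H$ be the Euclidean distance between square roots of probability vectors, so that $\E_P\mathsf H^2(\hat P,P)\le J/n$. Reject when $\hat P$ is farther than $\{J/(n\alpha)\}^{1/2}$ from the set of null distributions. Let $\delta$ be the distance from the observed distribution under $Q$ to that set. By Markov's inequality and the triangle inequality, this test has level $\alpha$, and it has power at least $\gamma$ once $n\delta^2\ge CJ$. Any test needs $n\delta^2\ge(\gamma-\alpha)^2$, because the total variation distance between $n$-fold products is at most $\sqrt n\,\mathsf H$. So one test attains $N(Q)$ within a factor of order $J$ for all $Q$.
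\end{remark}

\subsection{Monotonicity and the Optimality of ITT Tests}

Many models permit subjects who take a given treatment in every arm, that is, they contain the constant types. Say that $\cR$ \emph{distinguishes the arms} if for all $z\ne z'$ some $r\in\cR$ has $r(z)\ne r(z')$. Arms that are not distinguished can be merged.

\begin{theorem}\label{th:structure}
Suppose that $\cR$ contains all constant types and distinguishes the arms.
\begin{itemize}
\item[(a)] If $\cD=\{0,1\}$, then $\cR$ is closed if and only if it consists of all nondecreasing maps for some partial order on $\cZ$.
\item[(b)] If $|\cD|\ge3$, then $\cR$ is closed if and only if it contains every map from $\cZ$ to $\cD$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section~\ref{app:structure} of the Supplementary Materials, which also proves the next two corollaries.
\end{proof}

Under these conditions, with three or more treatments, ruling out even one type makes ITT tests arbitrarily inefficient at some alternatives. In closed models, by contrast, the classical optimality of permutation tests \citep{lehmann1949} survives the observation of compliance.

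\begin{corollary}\label{cor:mp}
Let $\cR$ be closed and consider any design. The randomization test that rejects for large values of $\prod_i h_{Z_i}(Y_i)$, randomized at the boundary, is most powerful at $Q$ among all exact tests based on $(Z_i,D_i,Y_i)_{i\le n}$.

In particular, consider the standard model with a binary outcome and complete randomization. The randomized one-sided Fisher exact test of $Y$ against $Z$ is uniformly most powerful among exact tests, against all populations with a positive average effect for compliers.
\end{corollary}

\begin{corollary}\label{cor:lr}
Let $\cR$ be closed and the outcome space finite. Let $T$ be the likelihood ratio statistic for the null within the IV model, based on $(D_i,Y_i)$ given $Z_i$. Let $T_\ITT$ be the usual likelihood ratio statistic for equality of the outcome distributions across arms. Then $T\le T_\ITT$ for every data set of positive likelihood.
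\end{corollary}

With a single knot, the binomial likelihood of \citet{lee2016} is the likelihood of a dichotomized outcome. In that case Corollary~\ref{cor:lr} shows that their full statistic never exceeds their simple statistic.

\begin{remark}
For a real outcome and numerical doses, the hypothesis $Y(d)=Y(0)+\tau d$ is the null hypothesis for the adjusted outcome $Y-\tau D$. In a closed model, the most powerful exact test of this hypothesis at any alternative is therefore a randomization test on adjusted outcomes, of the kind used by \citet{imbens2005}.
\end{remark}

\section{Extension to Composite Alternatives: Weak Instruments}
\label{sec:composite}

This section concerns the standard model. The ITT test in Theorem~\ref{th:instance} depends on the alternative, so observed treatments may help when the alternative is unknown. Proofs are in Section~\ref{app:weak} of the Supplementary Materials.

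\subsection{Diffuse Effects: No Minimax Gain}

There is no gain in the worst case if the relative difference between the arms is everywhere small compared with the proportion of compliers.

\begin{proposition}\label{prop:maximin}
Fix $0\le\theta_0<\theta_1\le1$ and any family of pairs of densities $(h_0,h_1)$ satisfying
\[
\theta_0h_0\le\theta_1h_1,\qquad(1-\theta_1)h_1\le(1-\theta_0)h_0 .
\]
Let $\cA$ consist of all populations with $\pr(D=1\mid Z=z)=\theta_z$ and arm densities in this family. For every $n$ and $\alpha$, the maximin power over $\cA$ is the same for ITT tests as for all level $\alpha$ tests.
\end{proposition}

\subsection{Localized Effects: The Sharp Minimax Gain}

Let $\pi_0=\pi_1=1/2$, and let the outcome have $k$ categories. Define
\[
e_j=\frac k2\{\pr(Y=j\mid Z=1)-\pr(Y=j\mid Z=0)\}.
\]
Fix $0<\rho_-\le\rho_+<1$. Given $\epsilon,\phi>0$, consider the populations in which
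\begin{equation}\label{eq:class}
\pr(Y=j)=\frac1k,\quad\rho_-\le\pr(D=1\mid Y=j)\le\rho_+\quad(1\le j\le k),\qquad\pr(\text{complier})\le\phi .
\end{equation}
Let $\cA^+$ consist of those with $\max_je_j\ge\epsilon$, and $\cA^\pm$ of those with $\max_j|e_j|\ge\epsilon$. Define $N(\cA)$ and $N_\ITT(\cA)$ by requiring power $\gamma$ throughout $\cA$. Tests must still have level $\alpha$ under every null population, whether or not it satisfies \eqref{eq:class}.

A difference between the arms can occur only in a category that contains compliers. When compliers are scarce, this narrows the search. The following test ranks the categories by the evidence of compliance and spends more of its level on those ranked first. Weighting hypotheses by an independent screening statistic is an established idea \citep{ionita2007,bourgon2010}; \citet{cai2019} use it in sparse two-sample problems.

\begin{algo}[Compliance-ranked test]\label{algo}
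Put $L=\sum_{j=1}^k1/j$, and read $0/0$ as $0$.

\emph{Step 1.} Let $n_j$ be the number of subjects in category $j$, and put
\[
V_j=n_j^{-1/2}\sum_{i:\,Y_i=j}(2Z_i-1),\qquad P_j=2e^{-V_j^2/2}.
\]
Reject if $\min_jP_j\le\alpha/(kL)$.

\emph{Step 2.} Otherwise each arm has at least
\[
b_j=\max\Big\{0,\Big\lfloor n_j/2-\sqrt{n_j\log(2kL/\alpha)/2}\Big\rfloor\Big\}
\]
subjects in category $j$. For $l\le b_j$, let $X_{jl}$ be the treatment of the $l$th such subject in arm $1$ minus that of the $l$th in arm $0$. Put $W_j=\sum_lX_{jl}/(\sum_lX_{jl}^2)^{1/2}$.

\emph{Step 3.} Rank the categories by decreasing $W_j$, breaking ties by label. Reject if $P_j\le\alpha/(L\cdot\mathrm{rank}_j)$ for some $j$.
\end{algo}

\begin{theorem}\label{th:weak}
The compliance-ranked test has level $\alpha$ for all $n$ and $k$. Suppose that $k\to\infty$, $\epsilon\to0$ and
\[
\frac{\log(k\phi/\epsilon)}{\log k}\to m\in(0,\infty].
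\]
Let $\cA=\cA^+$ and $\rho=\rho_+$, or let $\cA=\cA^\pm$ and $\rho=\max(\rho_+,1-\rho_-)$. With $n^*=2k\epsilon^{-2}\log k$,
\[
\frac{N_\ITT(\cA)}{n^*}\to1,\qquad\frac{N(\cA)}{n^*}\to\min\{1,\max(m,\rho)\}.
\]
The compliance-ranked test attains the second limit.
\end{theorem}

The test does not use $\epsilon$, $\phi$ or $\rho_\pm$. For finite $m$, the concentration parameter $n^*\phi^2$ equals $k^{2m-1+o(1)}$. So there is a first-order saving exactly when this parameter is polynomially smaller than $k$. The usual weak-instrument scaling $\phi\asymp(n^*)^{-1/2}$ gives $m=1/2$. If also $\rho_-=\rho_+=1/2$, the limiting ratio of sample sizes is $1/2$.

\section{Examples: Ordered Doses and Multiple Treatments}
\label{sec:examples}

The following criteria cover many designs used in practice.

\begin{proposition}\label{prop:examples}
\begin{itemize}
\item[(a)] Let $\cZ$ and $\cD$ be totally ordered, and let $\cR$ consist of all nondecreasing maps. Then $\cR$ is in case I if $|\cD|=2$, in case II if $|\cD|=3$, and in case III if $|\cD|\ge4$.
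\item[(b)] A two-arm model containing all constant types is saturated if and only if $(d_0,d_1')\in\cR$ whenever $(d_0,d_1)$ and $(d_0',d_1')$ are nonconstant types in $\cR$.
\end{itemize}
\end{proposition}
\begin{proof}
See Section~\ref{app:structure} of the Supplementary Materials.
\end{proof}

Table~\ref{tab} follows from this proposition and Theorem~\ref{th:structure}, except that closure under one-sided noncompliance is checked directly. The ordered models are those of \citet{angrist1995}. The model with two fallback options is used by \citet{kline2016} for Head Start.

\begin{table}[h]
\centering
\caption{Classification of common compliance models}\label{tab}
\begin{tabular}{lc}
\toprule
Compliance model&Case\\
\midrule
No restriction on types&I\\
Binary treatment, two arms, one-sided noncompliance&I\\
Binary treatment, nondecreasing in each of several instruments&I\\
Three ordered doses, monotone&II\\
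An offer only moves subjects into a program, from two fallback options&II\\
Four or more ordered doses, monotone&III\\
Two binary treatments, each nondecreasing in one binary instrument&III\\
\bottomrule
\end{tabular}
\end{table}

Case III has a simple illustration. Encouragement moves half of the subjects from dose $0$ to dose $1$, and the other half from dose $2$ to dose $3$. A subject recovers exactly when the dose is $1$ or $2$. Half of each arm recovers, so every ITT test is powerless. But those who recover took dose $2$ in the control arm and dose $1$ in the encouraged arm. If recovery were unaffected by treatment, encouragement would have lowered their dose, contrary to monotonicity.

\section{Discussion}

Whether an ITT analysis wastes information depends on the compliance model. With a monotone binary treatment, the power of any test at any one alternative can be matched without observing compliance. This is consistent with the gains reported by \citet{rubin1998} and \citet{lee2016}, which are gains over particular ITT statistics. With monotone doses at three or more levels, the observed dose can carry evidence that no ITT statistic recovers.

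The trichotomy describes the largest gain over alternatives. At a given alternative the gain may be zero even in case III, and Theorem~\ref{th:instance} says when. All of the results assume the exclusion restriction. The tests that achieve the gains in cases II and III also need the compliance assumption for their validity, whereas ITT tests do not. Theorem~\ref{th:weak} treats one kind of composite alternative. A description of the minimax gain for general families, and a classification for continuous doses, are left open.

\appendix
\bigskip
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proof of Theorem~\ref{th:instance}}
\label{app:instance}

For each $y$, choose a minimizer $\omega_y$ in \eqref{eq:Gamma}. This amounts to minimizing $-\sum\pi_zq_{zd}\log\omega(z,d)$ over a simplex. The function is jointly lower semicontinuous in $(q,\omega)$, so the minimizer can be chosen measurably. The minimum is finite, since $q_{zd}(y)>0$ implies that some permitted type has $r(z)=d$.

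\medskip\noindent\emph{Part (a).} The integrand in \eqref{eq:Gamma} is a weighted sum of Kullback--Leibler divergences, one for each arm. So $\Gamma(Q)=0$ implies that, for $\nu$-almost all $y$,
\begin{equation}\label{eq:match}
\omega_y(z,d)=K_{zd}(y)\quad\text{whenever }h_z(y)>0 .
\end{equation}
Given a test $\varphi$, draw independent types $R_i^*\sim\omega_{y_i}$ and define the ITT test
\[
\psi\big((z_i,y_i)_{i\le n}\big)=\E\,\varphi\big((z_i,R_i^*(z_i),y_i)_{i\le n}\big).
\]
Under $Q$, given all assignments and outcomes, the treatments are independent with probabilities $K_{Z_id}(Y_i)$. By \eqref{eq:match}, $\psi$ is the conditional expectation of $\varphi$, so the two tests have the same power.

Now take a null population with outcome distribution $H$. The rejection probability of $\psi$ under it equals that of $\varphi$ under the null population in which $Y\sim H$ and $R\mid Y\sim\omega_Y$. This is at most $\alpha$. If $\varphi$ is exact, apply its bound to the fixed list $(R_i^*,y_i)_{i\le n}$ and then average over the $R_i^*$. This shows that $\psi$ is exact. No step used the form of the design.

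\medskip\noindent\emph{Part (b).} We use the gradient condition for mixture likelihoods \citep{lindsay1983} to construct a test, as in \citet{grunwald2024}. Put
\[
U(z,d,y)=\frac{q_{zd}(y)}{h(y)\,\omega_y(z,d)},
\]
with $U=0$ when $q_{zd}(y)=0$. The derivative of $\sum\pi_zq_{zd}\log\omega(z,d)$ at $\omega_y$, in the direction of the point mass at $r$, is nonpositive. After division by $h(y)$, this gives
\[
\sum_z\pi_zU(z,r(z),y)\le1\qquad(r\in\cR).
\]
The inequality is trivial if $h(y)=0$. Write $U_i=U(Z_i,D_i,Y_i)$. By independence of the assignments and Markov's inequality, rejecting when $\prod_iU_i\ge e^{nc}$ is exact at level $e^{-nc}$.

The function $U$ is the likelihood ratio of one observation under $Q$ against the null population with $Y\sim h$ and $R\mid Y\sim\omega_Y$. It is bounded by $1/\min_z\pi_z$. Hence $\log U$ is integrable under $Q$, with mean $I(Q)+\Gamma(Q)$. If $c$ is below this mean, the power tends to $1$ by the law of large numbers. If $I(Q)+\Gamma(Q)<c'<c$, every level $e^{-nc}$ test has power at most
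\[
\pr_Q\Big(\sum_i\log U_i>nc'\Big)+e^{nc'}e^{-nc}\to0 .
\]
For ITT tests, repeat the argument with $U=h_z(y)/h(y)$. \qed

\section{Proof of Theorem~\ref{th:tri}}
\label{app:tri}

\subsection{Preliminaries}

Write $\pi_*=\min_z\pi_z$. Distances and divergences between populations refer to the distributions of one observation.

\begin{lemma}\label{lem:linear}
Suppose that $|u(z,d,y)|\le B$, that $\sum_z\pi_zu(z,r(z),y)\le0$ for all $r\in\cR$ and all $y$, and that $\E_Qu(Z,D,Y)=t>0$. Then the test that rejects when $\sum_iu(Z_i,D_i,Y_i)\ge B\sqrt{n/\alpha}$ is exact. Its power at $Q$ is at least $\gamma$ when $\sqrt n\,t\ge B\{\alpha^{-1/2}+(1-\gamma)^{-1/2}\}$.
\end{lemma}
\begin{proof}
For a fixed list of unaffected subjects the sum has nonpositive mean. Under $Q$ it has mean $nt$. In both cases its variance is at most $nB^2$. Apply Chebyshev's inequality.
\end{proof}

We also use two standard lower bounds. For any null $P$, a level $\alpha$ test with power at least $\gamma$ at $Q$ must satisfy
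\begin{equation}\label{eq:lower}
\gamma-\alpha\le n\,\mathrm{TV}(Q,P),\qquad\gamma-\alpha\le\{n\chi^2(Q,P)/2\}^{1/2}.
\end{equation}
The second follows from Pinsker's inequality. For ITT tests, both hold with the distributions of $(Z,Y)$.

\subsection{Closed models}

The next lemma adapts the classical representation of proportional choice probabilities by a random ranking \citep{block1960}.

\begin{lemma}\label{lem:race}
Let $\cR$ be closed and $x\in\cC_1$. There is a distribution $\omega$ on $\cR$ such that $\omega(z,d)=x_{zd}/\sum_{d'}x_{zd'}$ for every nonzero row $z$ of $x$.
\end{lemma}
\begin{proof}
Write $x=\sum a_{r,d}A_{r,d}$ with $a_{r,d}\ge0$. Give each pair $(r,d)$ with $a_{r,d}>0$ an independent exponential clock of rate $a_{r,d}$. List the pairs as $(r_1,d_1),\dots,(r_J,d_J)$ in the order in which their clocks ring. Starting from any $r_0\in\cR$, overwrite in reverse order:
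\[
R^*=\big(\cdots(r_0\triangleleft_{d_J}r_J)\cdots\big)\triangleleft_{d_1}r_1 .
\]
Closure gives $R^*\in\cR$. Fix a nonzero row $z$. Then $R^*(z)=d_l$ for the first $l$ with $r_l(z)=d_l$. The pairs $(r,d)$ with $r(z)=d$ have total rate $\sum_{d'}x_{zd'}$, and those with a given $d$ have total rate $x_{zd}$. The distribution of $R^*$ is therefore the required $\omega$.
\end{proof}

Applied to a matrix with equal row sums, the lemma shows that closed models are saturated. Applied to $q(y)$, it shows that $\Gamma(Q)=0$. Case I now follows from Theorem~\ref{th:instance}(a).

\subsection{A quadratic gain in every model that is not closed}

Choose $r,r'\in\cR$ and $d$ such that $r''=r\triangleleft_dr'\notin\cR$. Among all such choices, take one for which $r$ and $r''$ differ in the fewest arms. We claim that
\begin{equation}\label{eq:minimal}
\tilde r\in\cR\ \text{ and }\ \tilde r(z)\in\{r(z),r''(z)\}\text{ for all }z\quad\Longrightarrow\quad\tilde r=r .
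\end{equation}
Indeed, such a type satisfies $\tilde r\triangleleft_dr'=r''$. Unless it equals $r$, it differs from $r''$ in fewer arms than $r$ does, contrary to the choice of $r$.

Fix an arm $z^*$ with $r''(z^*)\ne r(z^*)$, so that $r'(z^*)=d\ne r(z^*)$. Define $Q_\eta$ as follows. With probability $1-\eta$, a subject has type $r$ and an unaffected Bernoulli$(1/2)$ outcome. With probability $\eta$, the subject has type $r'$ and $Y(d')=\one\{d'=d\}$. Note that $Q_0$ is null.

Consider the disjoint events
\[
G=\{Y=1,\ Z=z^*,\ D=d\},\qquad B=\{Y=1,\ D\notin\{r(Z),r''(Z)\}\}.
\]
Under $Q_\eta$ they have probabilities $\pi_{z^*}\eta$ and $0$. An unaffected subject who can produce $G$ has outcome $1$ and a type other than $r$. By \eqref{eq:minimal}, that subject produces $B$ in at least one arm. So the nonnegative variable
\[
U=1+\pi_*\one_G-\one_B
\]
has mean at most $1$ for every unaffected subject, and rejecting when $\prod_iU_i\ge1/\alpha$ is exact. Under $Q_\eta$ the product is $(1+\pi_*)^X$, where $X\sim\mathrm{Binomial}(n,\pi_{z^*}\eta)$. Hence $N(Q_\eta)\le C/\eta$. Since $\mathrm{TV}(Q_\eta,Q_0)\le\eta$, \eqref{eq:lower} gives the matching lower bound.

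Next, $\pr(Y=1\mid Z=z)$ equals $(1+\eta)/2$ if $r'(z)=d$, and $(1-\eta)/2$ otherwise. The $\chi^2$ divergence of $(Z,Y)$ from its distribution under $Q_0$ is $\eta^2$. By \eqref{eq:lower}, $N_\ITT(Q_\eta)\ge c/\eta^2$. Some arm $z'$ has $r'(z')\ne d$, because otherwise $r''=r'\in\cR$. Lemma~\ref{lem:linear}, with
\[
u=\one\{Y=1\}\big(\one\{Z=z^*\}/\pi_{z^*}-\one\{Z=z'\}/\pi_{z'}\big),
\]
then gives $N_\ITT(Q_\eta)\le C/\eta^2$.

\subsection{The quadratic bound in saturated models}

Let $t$ be the largest total variation distance between the outcome distributions of two arms under $Q$. Suppose that $t>0$. Apply Lemma~\ref{lem:linear} with the function in the last display, using two arms and an outcome event that attain $t$. This gives $N_\ITT(Q)\le C/t^2$.

We now construct a null population within distance $Ct$ of $Q$. By the error bound of \citet{hoffman1952}, for a polyhedral cone $\cC$ and a linear map $F$ there is a constant $C$ such that
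\[
\mathrm{dist}(x,\cC\cap\ker F)\le C\|Fx\|\qquad(x\in\cC).
\]
Take $\cC=\cC_1$, and let $F$ list the differences between row sums. Saturation says that $\cC_1\cap\ker F=\cC_0$. So the Euclidean projection $p(y)$ of $q(y)$ onto $\cC_0$ satisfies
\[
\int\sum_{z,d}|p_{zd}-q_{zd}|\,\mathrm d\nu\le C\sum_{z,z'}\int|h_z-h_{z'}|\,\mathrm d\nu\le C't .
\]
Write $p(y)=\sum_rg_r(y)A_r$ with measurable $g_r\ge0$, and put $\kappa=\int\sum_rg_r\,\mathrm d\nu$. Each row of $p$ has total mass $\kappa$, so $|\kappa-1|\le C't$.

If $C't<1$, then $\kappa>0$. The null population $P$ in which $(R,Y)$ has density $g_r(y)/\kappa$ then satisfies
\[
\mathrm{TV}(Q,P)\le\tfrac12(C't+|\kappa-1|)\le C't .
\]
If $C't\ge1$, any null population satisfies this bound. By \eqref{eq:lower}, $N(Q)\ge(\gamma-\alpha)/(C't)$, and so $N_\ITT(Q)\le CN(Q)^2$. When $t=0$, the same construction shows that $N(Q)=\infty$. This completes case II.

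\subsection{Models that are not saturated}

Take $x=\sum a_{r,d}A_{r,d}\in\cC_1\setminus\cC_0$ with equal row sums, scaled so that $0\le a_{r,d}\le1$. Let $R$ be uniform on $\cR$. Given $R=r$, let $Y(d)$ be Bernoulli$(a_{r,d})$. Then
\[
\pr(D=d,Y=1\mid Z=z)=x_{zd}/|\cR| .
\]
The row sums are equal, so $Y$ is independent of $Z$. The distribution of $(Z,Y)$ is thus that of a null population, and no ITT test has power above $\alpha$.

Since $\cC_0$ is a closed convex cone, there is a matrix $w$ with $\langle w,A_r\rangle\le0$ for all $r\in\cR$ and $\langle w,x\rangle>0$. Lemma~\ref{lem:linear}, with $u(z,d,y)=\one\{y=1\}w_{zd}/\pi_z$, shows that $N(Q)<\infty$.

Every test constructed in this section is exact, and every lower bound applies to all level $\alpha$ tests. Together with Theorem~\ref{th:instance}(a), this proves the last assertion of the theorem. \qed

\section{Proofs of Theorem~\ref{th:structure}, the Corollaries, and Proposition~\ref{prop:examples}}
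\label{app:structure}

\subsection{Proof of Theorem~\ref{th:structure}}

(a) For a binary treatment, $r\triangleleft_1r'=\max(r,r')$ and $r\triangleleft_0r'=\min(r,r')$. The nondecreasing maps for any partial order are closed under both operations.

The converse is the representation of rings of sets in \citet{birkhoff1937}. Define $z\preceq z'$ if $r(z)\le r(z')$ for all $r\in\cR$. This is a partial order, because $\cR$ distinguishes the arms, and every member of $\cR$ is nondecreasing. For each $z$, the minimum of all $r\in\cR$ with $r(z)=1$ is the indicator of $\{z':z\preceq z'\}$. Every nonzero nondecreasing map is a maximum of such indicators, so it belongs to $\cR$.

(b) The set of all maps is closed. Conversely, let $\cR$ be closed and put $\cS_d=\{r^{-1}(d):r\in\cR\}$. Overwriting shows that $\cS_d$ is closed under unions. Let $S\in\cS_d$ and $d'\ne d$. Overwriting the constant type $d'$ by $d$ on $S$ shows that $S^c\in\cS_{d'}$.

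Given $d$ and $d''$, choose $d'$ different from both, and apply this observation twice. We obtain $\cS_d\subset\cS_{d''}$. So the families $\cS_d$ coincide, and the common family is closed under unions and complements. It separates the points of the finite set $\cZ$, and hence contains every singleton. We can therefore change the treatment in any one arm to any value by overwriting. This generates all maps. \qed

\subsection{Proofs of Corollaries~\ref{cor:mp} and~\ref{cor:lr}}

By Theorem~\ref{th:instance}(a) and Lemma~\ref{lem:race}, it is enough to maximize power over exact ITT tests. Let $\Pi$ be the distribution of the assignment vector. Exactness means that, for every outcome vector, the test has size at most $\alpha$ under $\Pi$. Under $Q$, given the outcomes, the assignment vector has probabilities proportional to $\Pi(z_1,\dots,z_n)\prod_ih_{z_i}(y_i)$. The first part of Corollary~\ref{cor:mp} follows from the Neyman--Pearson lemma, applied to each outcome vector.

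For a binary outcome, a positive complier effect means that $\pr(Y=1\mid Z=1)>\pr(Y=1\mid Z=0)$. With fixed arm sizes and fixed outcomes, the product is then a nondecreasing function of $\sum_iz_iy_i$. Fisher's test is thus a Neyman--Pearson test for every such $Q$.

For Corollary~\ref{cor:lr}, let $\ell$ be the log-likelihood and $\bar h$ the pooled empirical distribution of the outcomes. Given $Q$ with $\ell(Q)>-\infty$, choose $\omega_y$ as in \eqref{eq:match}. Let $P$ be the null population with $Y\sim\bar h$ and $R\mid Y\sim\omega_Y$. The treatment probabilities cancel, and
\[
2\{\ell(Q)-\ell(P)\}=2\sum_i\log\frac{h_{Z_i}(Y_i)}{\bar h(Y_i)}\le T_\ITT .
\]
Replace $\ell(P)$ by its maximum over the null, and then maximize over $Q$. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}

For any map $r$, we have $A_r\in\cC_0$ only if $r\in\cR$. Indeed, every type with a positive coefficient in a representation of $A_r$ must agree with $r$ in all arms.

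(a) By Theorem~\ref{th:structure}, the model is closed exactly when $|\cD|=2$. Let $|\cD|=3$, and let $x\in\cC_1$ have all row sums equal to $1$. The column of the lowest dose is nonincreasing in $z$, and that of the highest dose is nondecreasing. So the rows increase stochastically. Evaluating their quantile functions at one uniform random variable gives a nondecreasing random type with these marginals. Hence $x\in\cC_0$.

Now suppose that there are doses $0<1<2<3$. Write $[d,d']$ for the map equal to $d$ in the lowest arm and $d'$ elsewhere. Then
\[
A_{[2,3],2}+A_{[0,1],1}=A_{[2,1]} .
\]
This matrix is in $\cC_1$ and has equal row sums, but $[2,1]\notin\cR$.

(b) For nonconstant types, $A_{(d_0,d_1),d_0}+A_{(d_0',d_1'),d_1'}=A_{(d_0,d_1')}$. This proves necessity. Conversely, let $x\in\cC_1$ have equal row sums. For each $d$, subtract $\min(x_{0d},x_{1d})A_{(d,d)}$. What remains of row $0$ is supported on first entries of nonconstant permitted types. What remains of row $1$ is supported on their second entries. The two remainders have equal mass, and by hypothesis their independent coupling uses only permitted types. So $x\in\cC_0$. \qed

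\section{Proofs from Section~\ref{sec:composite}}
\label{app:weak}

\subsection{Proof of Proposition~\ref{prop:maximin}}

For $(h_0,h_1)$ in the family, give always-takers the outcome subdensity $\theta_0h_0$ and never-takers the subdensity $(1-\theta_1)h_1$. Give compliers the treated and untreated subdensities
\[
\theta_1h_1-\theta_0h_0,\qquad(1-\theta_0)h_0-(1-\theta_1)h_1 .
\]
Both are nonnegative and have mass $\theta_1-\theta_0$. This defines a member of $\cA$ with $K_{z1}(y)=\theta_z$, whatever the pair $(h_0,h_1)$.

Given a test $\varphi$, construct $\psi$ as in Section~\ref{app:instance}, taking for every $\omega_y$ the distribution with $\omega(z,1)=\theta_z$. Then $\psi$ has the same power as $\varphi$ at all of these members. Its power depends only on $(h_0,h_1)$. So its minimum power over $\cA$ is at least that of $\varphi$. \qed

\subsection{Proof of Theorem~\ref{th:weak}: level}

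Condition on the outcomes. We may generate the treatments from independent infinite sequences of Bernoulli$(K_{z1}(j))$ variables, one for each pair $(z,j)$, independent of the assignments. The $l$th subject in arm $z$ and category $j$ receives the $l$th term.

Define $W_j$ from the first $b_j$ terms of these sequences, whether or not they are observed. The test is then equivalent to Step~3 alone. Indeed, a rejection in Step~1 implies one in Step~3 for any ranking, and otherwise all the required terms are observed.

Under the null, the assignments are independent fair coins given the outcomes and the sequences. Hoeffding's inequality gives $\pr(P_j\le t)\le t$ under this conditioning, and the ranks are fixed. The rejection probability is at most $\sum_j\alpha/(L\cdot\mathrm{rank}_j)=\alpha$.

\subsection{Proof of Theorem~\ref{th:weak}: power}

Put $\xi=2z-1$. When the categories are equally likely, we can write
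\begin{equation}\label{eq:param}
\pr(Z=z,D=d,Y=j)=\frac{p_{dj}+\xi s_{dj}}{2k},\qquad p_{dj}=\pr(D=d\mid Y=j).
\end{equation}
In category $j$, treated compliers have mass $2s_{1j}/k$ and untreated compliers have mass $-2s_{0j}/k$. Always-takers have mass $(p_{1j}-s_{1j})/k$ and never-takers have mass $(p_{0j}+s_{0j})/k$. So \eqref{eq:param} arises from a population exactly when
\begin{equation}\label{eq:feasible}
0\le s_{1j}\le p_{1j},\qquad0\le-s_{0j}\le p_{0j},\qquad\sum_j(s_{0j}+s_{1j})=0 .
\end{equation}
We have $e_j=s_{0j}+s_{1j}$, and the proportion of compliers is $(2/k)\sum_js_{1j}$. If all $e_j$ vanish, the population can be chosen null.

Let $n=\lceil\lambda n^*\rceil$ for a fixed $\lambda>0$. All estimates below are uniform over $\cA$. By a Chernoff bound, $\max_j|kn_j/n-1|\le\sqrt\epsilon$ with probability tending to $1$. Condition on outcomes with this property, and use the sequences of the previous subsection.

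Let $j$ be a category with $e_j\ge\epsilon$, or, for $\cA^\pm$, with $|e_j|\ge\epsilon$. Then $V_j$ has mean $\sqrt{n_j}\,e_j$ and variance at most $1$. Consequently
\begin{equation}\label{eq:pvalue}
P_j\le k^{-\lambda+o_P(1)} .
\end{equation}
If $\lambda>1$, Step~1, which is a level $\alpha$ ITT test, has power tending to $1$. It remains to treat $\max(m,\rho)<\lambda\le1$ by bounding the rank of $j$.

For any category $l$, let $\Delta_l=K_{11}(l)-K_{01}(l)$ be the mean of $X_{l1}$. From \eqref{eq:param},
\begin{equation}\label{eq:Delta}
\Delta_l=\frac{2(p_{0l}s_{1l}-p_{1l}s_{0l})}{1-e_l^2}\ge0 .
\end{equation}
Put $v_l=\pr(X_{l1}\ne0)=K_{11}(1-K_{01})+K_{01}(1-K_{11})$, evaluated at $l$. The two terms differ by $\Delta_l$, and $K_{01}\le p_{1l}\le K_{11}$. Hence
\begin{equation}\label{eq:v}
p_{0l}p_{1l}\le v_l\le2p_{0l}p_{1l}+\Delta_l .
\end{equation}

\emph{The affected category.} If $e_j\ge\epsilon$, then $s_{1j}\ge\epsilon$ by \eqref{eq:feasible}, so $\Delta_j\ge2p_{0j}\epsilon$. Also $b_j\sim n/(2k)$, and thus $b_j\Delta_j^2\to\infty$. By Chebyshev's inequality and \eqref{eq:v}, $W_j$ is positive with probability tending to $1$, and
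\[
W_j^2\ge(1-o_P(1))\frac{b_j\Delta_j^2}{2p_{0j}p_{1j}+\Delta_j}\ge(1-o_P(1))\frac{n\epsilon^2}{k}\cdot\frac{p_{0j}}{p_{1j}} .
\]
The second step uses that the middle expression increases with $\Delta_j$. If $e_j\le-\epsilon$, the same bound holds with $p_{0j}$ and $p_{1j}$ exchanged. In either case,
\begin{equation}\label{eq:W}
W_j^2\ge(2\beta-o_P(1))\log k,\qquad\beta=\lambda(1-\rho)/\rho .
\end{equation}

\emph{The other categories.} By \eqref{eq:feasible}, $|e_l|\le\max(\rho_+,1-\rho_-)<1$. So \eqref{eq:Delta} gives $\sum_l\Delta_l\le Ck\phi$. At most $k^{m+o(1)}$ categories therefore have $\Delta_l>\epsilon/\log k$.

In each remaining category, condition on which of the $X_{l1},X_{l2},\dots$ are nonzero. These are then independent signs with mean $\Delta_l/v_l$. By \eqref{eq:v}, $\sqrt{b_l}\,\Delta_l/v_l\le1$ for large $k$. Hoeffding's inequality gives $\pr(W_l\ge w)\le e^{-(w-1)^2/2}$ for $w\ge1$.

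Combine this with \eqref{eq:W} and Markov's inequality. For every $\delta>0$, with probability tending to $1$,
\[
\mathrm{rank}_j\le1+k^{m+\delta}+k^{1-\beta+\delta}.
\]
We have $m<\lambda$, and $\lambda>\rho$ is equivalent to $1-\beta<\lambda$. For small $\delta$, \eqref{eq:pvalue} now gives $L\cdot\mathrm{rank}_j\cdot P_j\to0$ in probability. The power tends to $1$.

\subsection{Proof of Theorem~\ref{th:weak}: lower bounds}

The following lemma is a form of the standard bound for a signal at one of many disjoint locations; see, for example, \citet{duembgen2001}.

\begin{lemma}\label{lem:mixture}
Let $g_0,\dots,g_M$ have disjoint supports and mean zero under $P$. Suppose, along a sequence, that $M\to\infty$, $\max_j\|g_j\|_\infty\to0$ and $n\E_Pg_0^2\to0$. Suppose also that $\max_{j\ge1}n\E_Pg_j^2\le2\theta\log M$ for a fixed $\theta<1$. Let $Q_j$ have density $1+g_0+g_j$ with respect to $P$. Then
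\[
\mathrm{TV}\Big(\frac1M\sum_{j=1}^MQ_j^n,\ P^n\Big)\to0 .
\]
\end{lemma}
\begin{proof}
The $\chi^2$ divergence of $Q_j$ from $(1+g_j)P$ is $\E_Pg_0^2$. By Pinsker's inequality, we may therefore assume that $g_0=0$.

Let $\Lambda_j=\mathrm dQ_j^n/\mathrm dP^n$. Under $Q_j^n$, $\log\Lambda_j$ has mean at most $(\theta+o(1))\log M$ and variance $O(\log M)$. Fix $\theta<\theta'<1$, and put $\tilde\Lambda_j=\Lambda_j\one\{\Lambda_j\le M^{\theta'}\}$. Chebyshev's inequality gives $\E_P\tilde\Lambda_j\to1$, uniformly in $j$. Moreover, $\E_P\tilde\Lambda_j^2\le M^{\theta'}$. For $j\ne l$, disjointness of the supports gives $\E_P\tilde\Lambda_j\tilde\Lambda_l\le\E_P\Lambda_j\Lambda_l=1$. So the average of the $\tilde\Lambda_j$ tends to $1$ in $L_2(P^n)$. The average of the $\Lambda_j$ then tends to $1$ in $L_1(P^n)$.
\end{proof}

If $P$ is null and all $Q_j$ belong to $\cA$, the lemma bounds the minimum power by $\alpha+o(1)$. We apply it twice, with $n=\lceil\lambda n^*\rceil$. In both constructions, $p_{1j}=p_1=\rho_+$ and $p_{0j}=p_0=1-\rho_+$ for all $j$. For $j\ge1$, the function $g_j$ is supported on category $j$. The function $g_0$ is supported on categories $M+1,\dots,2M$ and satisfies $n\E_Pg_0^2=O(M^{-1}\log k)$.

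\emph{First construction.} Take $M=\lfloor k/2\rfloor$, and let all $s_{dl}$ vanish under $P$. For $j\le M$, obtain $Q_j$ by setting $s_{1j}=\epsilon$ and $s_{0l}=-\epsilon/M$ for $M<l\le2M$. For large $k$, \eqref{eq:feasible} holds and the proportion of compliers is $2\epsilon/k\le\phi$. So $Q_j\in\cA^+$.

Here $g_j=\xi\epsilon/\rho_+$ on $\{D=1,Y=j\}$, and $\E_Pg_j^2=\epsilon^2/(k\rho_+)$. The lemma applies when $\lambda<\rho_+$. For the distribution of $(Z,Y)$ alone, $g_j=\xi\epsilon$ on $\{Y=j\}$, and the lemma applies when $\lambda<1$. This proves the lower bound for ITT tests.

For $\cA^\pm$, replace $(Z,D)$ by $(1-Z,1-D)$. This preserves the standard model, negates the $e_j$ and exchanges $p_{0j}$ with $p_{1j}$. The same construction therefore also rules out $\lambda<1-\rho_-$.

\emph{Second construction.} Take $M=\lfloor\min\{k/2,k\phi/(4\epsilon)\}\rfloor$, so that $\log M\sim\min(1,m)\log k$. Under $P$, let $s_{1l}=-s_{0l}=\epsilon$ for $l\le2M$, and let all other $s_{dl}$ vanish. For $j\le M$, obtain $Q_j$ by adding $p_d\epsilon$ to $s_{dj}$ and subtracting $p_d\epsilon/M$ from $s_{dl}$, for $M<l\le2M$ and $d=0,1$.

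For large $k$, \eqref{eq:feasible} holds, $e_j=\epsilon$, and the proportion of compliers is $4M\epsilon/k\le\phi$. So $Q_j\in\cA^+$. On $\{Y=j\}$ we have $g_j=\xi\epsilon(1+O(\epsilon))$, and thus $\E_Pg_j^2\sim\epsilon^2/k$. The lemma applies when $\lambda<\min(1,m)$.

A test can discard observations, so these bounds also exclude all smaller sample sizes. Together they rule out every $\lambda<\min\{1,\max(m,\rho)\}$, which matches the upper bound. \qed

\end{document}
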